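# On the Query Complexity of Evading Deep Combinations of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Detectors for spam and fraud can be assembled from linear classifiers that each examine their own features. An attacker who sees only the final label wants the cheapest modification that passes. With binary features, polynomially many queries were known to give a 2-approximation for one linear classifier, and for a single AND or OR of linear classifiers on disjoint features. This left open whether weighted votes, or many layers of votes, require superpolynomially many queries. We prove that they do not. For any tree of linear classifiers that uses each of $n$ features once, an attacker who knows only the helpful direction of each feature can get within a factor $1+\varepsilon$ of the minimum cost with $n^{O(1/\varepsilon)}$ queries. The tree and its weights are unknown, the feature costs are arbitrary, and the exponent does not depend on the depth. Up to the constant in the exponent, this matches the lower bound for a single linear classifier. For voting ensembles under Hamming cost, knowledge of the directions can be replaced by one instance that all components consider innocent.

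**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; F.2 [Analysis of Algorithms and Problem Complexity]

**Keywords:** Adversarial machine learning; evasion; membership queries; read-once networks

## 1. INTRODUCTION

A designer who fears that one linear classifier is easy to evade may combine several. A mail filter can score headers, text and links separately, take a weighted vote, and pass that vote to a further stage. The attacker sees neither the intermediate votes nor how they are wired together. It is natural to hope that this hidden structure makes probing the filter much harder.

Adversarial classifier reverse engineering (ACRE) makes this question precise by counting the queries needed to find a nearly cheapest instance labeled innocent. Lowd and Meek [10] introduced the framework and gave a 2-approximation for linear classifiers with binary features and Hamming cost. Nelson et al. [15] treated convex-inducing classifiers with continuous features. Stevens and Lowd [17] showed that conjunctions and disjunctions of linear classifiers with binary features can require exponentially many queries, but that the factor 2 is attainable when the components use disjoint features. We know of no better published guarantee for these classes, and of none for a majority vote of linear classifiers.

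In this paper, we determine the query complexity of evading arbitrary trees of linear classifiers on disjoint features, up to the constant in the exponent. When the helpful direction of each feature is known, a $(1+\varepsilon)$-approximation takes $n^{\Theta(1/\varepsilon)}$ queries. This holds for every depth, for unknown architecture and real weights, and for any positive feature costs.

There are two obstacles. First, a single unit cannot be optimized exactly with polynomially many queries, and errors multiply across layers. We show that the loss on an input that reads $s$ of a unit's $S$ features can be held to a factor $(S/s)^{\delta}$, using $e^{O(1/\delta)}$ queries. Along any path these factors telescope to $n^\delta$, so we may take $\delta\approx\varepsilon/\ln n$. Second, the network cannot be identified with polynomially many queries. We instead test a hypothesis whose architecture may be wrong, and show that the errors which survive the tests barely affect the minimum cost.

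We first give hardness results that delimit what is possible. We then present the main attack, and finally extend it to components with unknown signs. The extension contains both positive results of Stevens and Lowd, with $1+\varepsilon$ in place of 2. As in the definition of ACRE learning, our bounds count queries. We obtain polynomial running time only when the architecture is known.

## 2. ACRE LEARNING

We identify an instance with the set $x\subseteq[n]$ of features in which it differs from the attacker's ideal instance. We write $x+i$ and $x-i$ for adding and removing a feature, and $w(x)=\sum_{i\in x}w_i$ for any vector $w$.

A classifier is a Boolean function $g$. We say that $g$ *accepts* $x$, and write $g(x)=1$, when it labels $x$ negative (innocent). In this convention, the disjunctions of [17] are ANDs and the conjunctions are ORs.

The attacker has a cost $a(x)$ with known $a_i>0$. *Hamming cost* is the case $a_i=1$. The *minimal adversarial cost* $\mathrm{MAC}(g)$ is the least cost of an accepted instance, and a *$k$-IMAC* is an accepted instance of cost at most $k\cdot\mathrm{MAC}(g)$. The attacker is given one accepted instance $x^-$ and may query $g$ anywhere. A class is *ACRE $k$-learnable* if polynomially many queries suffice to find a $k$-IMAC. Throughout, $n\ge2$ and $0<\varepsilon<1$.

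Feature $i$ is *pivotal* at $x$ if $g(x-i)\ne g(x+i)$, and *relevant* if it is pivotal somewhere. A *restriction* of $g$ is obtained by fixing some features.

## 3. DISJOINT NETWORKS

**Definition.** A *unit* is a function that accepts $x$ exactly when $w(x)\ge b$, for real $w$ and $b$. A *disjoint network* is a rooted tree whose leaves are distinct features and whose internal nodes are units applied to the values of their children. A unit or network is *monotone* if all its weights are nonnegative.

Let $\mathcal N$ be the class of functions computed by monotone disjoint networks, including constants. It is closed under restriction.

The *sign* of a feature is the product of the signs of the weights on its path to the root. Pushing negations to the leaves makes any disjoint network monotone in the features or their negations. An attacker who knows the signs leaves the negative features unchanged, and then faces a member of $\mathcal N$.

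**Definition.** A *disjoint ensemble* consists of *component* units on disjoint feature sets, with weights of any sign, whose votes are combined by a monotone disjoint network.

Disjoint ensembles include the disjoint conjunctions and disjunctions of [17]. They also include the feature partition defense of Hammoudeh and Lowd [6] with two classes and linear submodels. Biggio et al. [2] study multiple classifier systems as a defense under a different measure of difficulty.

Disjoint networks are known in learning theory as nonoverlapping perceptron networks. Hancock et al. [7] PAC learn them from examples and queries. This does not give near-optimal evasion, since the cheap instances may have negligible probability. Monotone networks with AND/OR gates [1] or unweighted threshold gates [4] can be identified exactly from membership queries. With arbitrary weights, exact identification takes exponentially many queries [5].

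### 3.1 Hardness Results

The following simple bounds explain the form of our results. Part (a) parallels a knapsack bound of Messana et al. [12], and part (b) is a monotone variant of Theorem 2 of [17].

**Theorem 1.** *Consider Hamming cost and randomized attackers that succeed with probability $2/3$.*

*(a) Let $k=\lceil1/\varepsilon\rceil-1<n$. Finding a $(1+\varepsilon)$-IMAC of one monotone unit requires $\Omega\big(\binom nk\big)$ queries.*

*(b) Let $n$ be even and $1\le s<n/2$. For an OR of two monotone units that share features and have MAC $s$, finding an accepted instance of cost below $n/2$ requires $\Omega(2^s)$ queries.*

*(c) For an OR of two units with disjoint features and unknown signs, the same task requires $\Omega\big(\binom{n/2}s\big)$ queries if only one unit accepts $x^-$.*

**Proof.** Each construction hides a uniformly random set $S$.

For (a), let $|S|=k$. Use weight $1+1/k$ on $S$, weight 1 elsewhere, threshold $k+1$, and $x^-=[n]$. The accepted sets are $S$ and all sets of size greater than $k$. Call $x$ a *hit* if $x=S$.

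For (b), let $|S|=s$ and $x^-=[n]$, and accept if $|x|\ge n/2$ or $x\supseteq S$. A hit is a superset of $S$ of size below $n/2$.

For (c), split the features into halves $A$ and $B$, and let $S\subseteq B$, $|S|=s$ and $x^-=A$. Accept if $x\supseteq A$ or $x\cap B=S$. A hit is an instance satisfying the second condition.

In each case the answers are independent of $S$ until the first hit, and a successful output is a hit. A fixed instance is a hit with probability at most $1/\binom nk$, $2^{-s}$ and $1/\binom{n/2}s$, respectively. A union bound finishes the proof. □

Replacing $A$ in (c) by one feature of very large weight and cost gives a single unit. Thus, with unknown signs, general feature costs are already hard at depth one.

## 4. EVADING MONOTONE NETWORKS

Our attack tests a hypothesis $f$ on a small set of instances. We say that $g$ *passes* a test set if it agrees with $f$ on that set. The main work is the following lemma, proved in Sections 4.1–4.3.

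**Lemma 1.** *For every nonconstant monotone Boolean function $f$ and every cost $a$, there is a test set $T(f)$ of size $n^{O(1/\varepsilon)}$ such that every $g\in\mathcal N$ that passes satisfies $\mathrm{MAC}(f)\le(1+\varepsilon)\,\mathrm{MAC}(g)$.*

Algorithm 1 combines these tests with the halving method, as Hegedűs [8] and Hellerstein et al. [9] do for exact learning.

**Algorithm 1** FindNetworkIMAC

```
if g accepts ∅ then return ∅
V ← all functions in 𝒩 that reject ∅ and accept [n]
loop
  f ← pointwise majority vote of V (ties accept)
  y ← a cheapest instance accepted by f
  query every instance in T(f) ∪ {y}
  if all answers agree with f then return y
  remove from V every function that contradicts an answer
end loop
```

**Theorem 2.** *For any positive feature costs, a $(1+\varepsilon)$-IMAC of an unknown monotone disjoint network can be found deterministically with $n^{O(1/\varepsilon)}$ queries. The implied constant is absolute. In particular, disjoint networks with known feature signs are ACRE $k$-learnable for every $k>1$.*

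**Proof.** The majority vote $f$ is monotone and nonconstant, so Lemma 1 applies and the output is a $(1+\varepsilon)$-IMAC. Every round that does not return removes at least half of $V$, and never removes $g$. There are $n^{O(n)}$ trees without unary nodes, their fan-ins sum to at most $2n$, and there are $2^{O(r^2)}$ units with $r$ inputs [14]. Hence $|V|\le2^{O(n^2)}$, and there are $O(n^2)$ rounds. □

### 4.1 Testing a Single Unit

Fix $\tau\ge1$. In this subsection there are $r$ inputs, each with a *length* $h_i$, such that

$$0\le h_i\le\tau/8,\qquad \sum_i e^{-h_i}\le1.$$

In particular, $r\le e^{\tau/8}$. Put $\eta_i=4h_i/\tau\le1/2$. Call a set $S$ *short* if $h(S)\le2\tau$. The number of short sets is at most $e^{2\tau}\prod_i(1+e^{-h_i})\le e^{2\tau+1}$.

A monotone unit accepts exactly when the inputs that are off have small enough total weight. The next two lemmas therefore compare a *known* constraint $p(S)\le D$ with a *hidden* constraint $q(S)\le E$, where $p,q\ge0$. The hidden constraint passes the test $S$ if $S$ satisfies both constraints or neither. The first lemma uses the lightest inputs as a ruler for measuring the others.

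**Lemma 2.** *Let $\lambda>0$ and $\bar p_i=\min(p_i,\lambda)$. Call $i$ light if $p_i\le\lambda$. Suppose that $D\ge10\lambda$ and that the light inputs have total weight at least $D+4\lambda$. For any set $O$ of light inputs, there are $e^{O(\tau)}$ tests such that, if the hidden constraint passes and $q(W)\le E$, then*

$$\bar p(W)\le D+44\lambda+\tfrac12|p(O)-D|+\sum_{i\in W\triangle O}\eta_i\bar p_i .$$

**Proof.** Sort the inputs by increasing $p_i$. Let $Z$ be the shortest prefix whose weight $L$ is at least $14\lambda$, and let $\sigma$ be its largest weight. Then $L<15\lambda$, $0<\sigma\le\lambda$, and $\bar p_i\ge\sigma$ outside $Z$.

List the light inputs outside $Z$, with those in $O$ first. Let $O'$ be the longest prefix of weight at most $D-10\lambda$. Write $t(S)=D-\bar p(S)$. The listed inputs weigh more than $D-11\lambda$, so $10\lambda\le t(O')<11\lambda$. Since $O'$ and $O\setminus Z$ are nested,

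$$p(O\triangle O')\le|p(O)-D|+41\lambda.\tag{1}$$

We test every set $(O'\triangle S)\cup I$, where $S$ is short and disjoint from $Z$, and $I$ is a cyclic interval of $Z$.

*Measuring a short set.* Lay out $Z$ on a circle of circumference $L$, giving input $i$ an arc of length $p_i$. For $0<\ell\le L$, choose a uniformly random half-open arc of length $\ell$, and let $I$ contain the inputs whose starting points lie in it. Then $|p(I)-\ell|<\sigma$ always, and the expectation of $q(I)$ is $\rho\ell$, where $\rho=q(Z)/L$. On sets disjoint from $Z$, define the affine function

$$\psi(S)=q(S)+\rho\,t(S)-E.$$

With $\ell=t(O')-\sigma$, every set $O'\cup I$ satisfies the known constraint, and hence the hidden one. Averaging gives $\psi(O')\le\rho\sigma$.

Next let $S$ be short and disjoint from $Z$, with $0\le t(O'\triangle S)\le13\lambda$. With $\ell=t(O'\triangle S)+\sigma$, every set $(O'\triangle S)\cup I$ violates both constraints. Averaging gives

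$$\psi(O'\triangle S)>-\rho\sigma.\tag{2}$$

Taking $S=\emptyset$ shows that $\rho>0$.

*Cutting into short sets.* Put $W'=W\setminus Z$, $\Delta=\bar p(W')-p(O')$ and $\kappa=h(W'\triangle O')/\tau$. We claim that

$$\Delta\le18\lambda+4\sigma\kappa.\tag{3}$$

Assume $\Delta>0$. Give $i\in W'\triangle O'$ the signed weight $\bar p_i$ if $i\in W'$, and $-\bar p_i$ otherwise. Order these inputs by taking a negative one whenever the running sum is positive and one remains, and a positive one otherwise. The running sum stays in $[-\lambda,\lambda]$ until the negative inputs run out, and then increases.

Cut the list into blocks, closing a block as soon as its total length reaches $\tau$ or its signed weight reaches $8\lambda$. Each block is short and has signed weight in $[-2\lambda,9\lambda]$, so (2) applies to it.

Let there be $m$ blocks $S_1,\dots,S_m$, of which $m_1$ have signed weight below $8\lambda$. Then $m_1\le\kappa+1$ and $\Delta\ge8\lambda(m-m_1)-2\lambda m_1$. Thus $m\le\Delta/(8\lambda)+\frac54(\kappa+1)$. Since $q(W')\le E$ and $\psi$ is affine,

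$$\rho\,t(W')\ge\psi(W')=\sum_{j=1}^m\psi(O'\triangle S_j)-(m-1)\psi(O')>-2m\rho\sigma.$$

Therefore

$$\Delta=t(O')-t(W')<11\lambda+2m\sigma\le\tfrac{27}2\lambda+\tfrac14\Delta+\tfrac52\sigma\kappa,$$

which proves (3).

Finally, $\bar p(W)\le L+p(O')+\Delta\le D+23\lambda+4\sigma\kappa$, and

$$4\sigma\kappa\le\sum_{i\in W'\triangle O'}\eta_i\bar p_i\le\sum_{i\in W\triangle O}\eta_i\bar p_i+\tfrac12p(O\triangle O').$$

Now apply (1). □

The next lemma removes the assumptions needed to build the ruler.

**Lemma 3.** *Let $\mu>0$. Suppose that $p(O)>D$ and $p_i\le\mu$ for all $i\in O$. There are $e^{O(\tau)}$ tests such that, if the hidden constraint passes and $q(W)\le E$, then*

$$\sum_{i\in W\setminus O}(1-\eta_i)\min(p_i,\mu)\le\sum_{i\in O\setminus W}(1+\eta_i)p_i+131\mu .$$

**Proof.** Scale so that $\mu=1$, and test all sets of at most 14 inputs. We may assume $\sum_{i\in W\setminus O}\min(p_i,1)>131$.

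Let $H$ contain the inputs of $W$ with $p_i>1$, or just four of them if there are more. Since $H$ was tested, $D'=D-p(H)\ge0$. We apply Lemma 2 to the inputs outside $H$, with capacities $D'$ and $E-q(H)$, by adding $H$ to each test. The tests used below depend on $W$ only through $H$, so we include them for every possible $H$.

*Case $D'\ge10$.* Take $\lambda=1$. If $|H|=4$, then $p(O)>D>D'+4$. Otherwise $W\setminus(O\cup H)$ consists of light inputs of total weight more than 4, in addition to $O$. Either way, the light inputs weigh at least $D'+4$. Apply Lemma 2 to $O$ and $W\setminus H$. Since $p(O)>D'$, it gives

$$\bar p(W\setminus H)\le p(O)+44+\sum_{i\in(W\setminus H)\triangle O}\eta_i\bar p_i .$$

Rearranging and adding at most 4 for $H$ proves the claim.

*Case $D'<10$.* Take $\lambda=D'/10$. Any ten inputs heavier than $\lambda$, together with $H$, violate the known constraint and were tested. So $W\setminus H$ has at most nine such inputs. Its remaining inputs form a light set $W_0$ with $p(W_0)>131-13=118$. In particular, $\lambda>0$ and the hypotheses of Lemma 2 hold. Applying it with the empty set in place of $O$ gives $p(W_0)\le\frac32D'+44\lambda+\frac12p(W_0)$. Thus $p(W_0)<118$, a contradiction. □

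We now convert weights into costs, using partial enumeration followed by a greedy completion, as in Sahni's knapsack scheme [16].

**Lemma 4.** *Let $F$ be a monotone function of the $r$ inputs, with costs $\gamma_i>0$. There is a test set of size $e^{O(\tau)}$ with the following property. If a monotone unit $G$ passes and accepts $z$, then $F$ accepts a set of cost at most*

$$\sum_{i\in z}\gamma_i\,e^{264h_i/\tau}.$$

**Proof.** Suppose that $F$ is not a monotone unit. Agreement with $F$ on one instance is a convex condition on $(w,b)$ with $w\ge0$. By Helly's theorem, some $r+2$ or fewer instances rule out every $G$. So assume that $F$ is a monotone unit with weights $p$.

Test all short sets. If $z$ is short, we are done. Otherwise, put $\hat\gamma_i=\gamma_i/(1-\eta_i)\le2\gamma_i$ and sort $z$ by decreasing $\hat\gamma_i$. Let $z_0$ be the shortest prefix with $h(z_0)\ge\tau$, and let $\mu$ be its least $\hat\gamma_i$. Then $z_0$ is short, and

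$$\mu\le2\sum_{i\in z_0}\gamma_ih_i/\tau.\tag{4}$$

The remaining tests depend on $z$ only through $z_0$, and we include them for every short $z_0$.

If $F$ accepts $z_0$, we are done. Otherwise, fix $z_0$ on, and fix off every other input with $\hat\gamma_i>\mu$. Call the remaining inputs *free*. Test the instance with all free inputs on. It contains $z$, so both $G$ and $F$ accept it.

Sort the free inputs by decreasing $p_i/\hat\gamma_i$. Let $y$ be the longest prefix for which $F$ rejects $z_0\cup y$, and let $j$ be the next input. Then $p_j>0$, and we rescale $F$ so that $p_j=\hat\gamma_j$.

Let $O$ and $W$ be the sets of free inputs outside $y$ and outside $z$, respectively. On $O$ we have $p_i\le\hat\gamma_i\le\mu$, and on $y$ we have $\min(p_i,\mu)\ge\hat\gamma_i$. View $F$ and $G$ as constraints on the set of free inputs that are off. Then $O$ violates the known constraint and $W$ satisfies the hidden one. Since $W\setminus O=y\setminus z$, the tests of Lemma 3 give

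$$\gamma(y\setminus z)\le\sum_{i\in z\setminus(z_0\cup y)}\frac{1+\eta_i}{1-\eta_i}\gamma_i+131\mu .$$

Each fraction is at most $1+16h_i/\tau$. Thus the set $(z_0\cup y)+j$, which $F$ accepts, costs at most

$$\gamma(z)+16\sum_{i\in z\setminus z_0}\gamma_ih_i/\tau+132\mu\le\sum_{i\in z}\gamma_i(1+264h_i/\tau),$$

by (4). □

### 4.2 Testing the Architecture

A nonempty set $X$ is a *module* of $f$ if $f$ depends on the features in $X$ only through one Boolean function $f_X$ of them. In any restriction, the remaining features of a module again form a module, if there are any.

Suppose $f$ is monotone and all its features are relevant. Then $f_X$ can be chosen monotone, and this choice is unique. A *context* for $X$ is an assignment outside $X$ under which $f$ is nonconstant. In a context, $f$ restricts to $f_X$. We call $f$ *prime* if it has at least three features, all are relevant, and its only modules are the singletons and the full set. We use the classical decomposition theorem; see [13, 3].

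**Modular decomposition.** *A monotone function $f$ with all features relevant has a unique tree of modules with the following properties. The root is the full set, the leaves are singletons, and each internal node is partitioned by its two or more children. At each internal node $v$, the function $f_v$ is an AND, an OR, or a prime function of its children's functions. No AND node has an AND child, and no OR node has an OR child. The modules of $f$ are exactly the nodes and the nonempty unions of children of a single AND or OR node.*

We call these nodes *$f$-nodes*, and use three consequences.

- A node and a module are always nested or disjoint.
- The gate at a node is a restriction of $f$. To obtain it, keep any one feature from each child, fix the rest of that child to make the feature pivotal, and fix a context outside the node.
- A prime member of $\mathcal N$ is a single monotone unit, since a lower unit would give a nontrivial module. Hence every prime gate of a member of $\mathcal N$ is a monotone unit.

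**Lemma 5.** *For a prime monotone $f$ on $r$ features, there are $O(r^4)$ tests such that every $g\in\mathcal N$ that passes is prime.*

**Proof.** Write $i\preceq j$ if $f(x+i)\le f(x+j)$ for all $x$ avoiding $i$ and $j$. Let $I_{ij}=\{k:i\preceq k\preceq j\}$. For each $i$, choose $x_i$ with $f(x_i)=0$ and $f(x_i+i)=1$. Test:

1. all instances within Hamming distance 3 of each $x_i$;
2. a pair of instances witnessing each failure of $i\preceq j$;
3. all instances within distance 1 of each $x_i\cup I_{ij}$ and each $x_i\setminus I_{ij}$;
4. for each non-module $X$ that has size two or equals some $I_{ij}$, six instances showing that $f$ has two different nonconstant restrictions to $X$.

Suppose $g$ passes but is not prime. All its features are relevant, by test 1. Let $X$ be a minimal module of $g$ with at least two elements. It is not the full set, and $|X|\ge3$ by test 4. Thus $g_X$ is prime, and is a unit.

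Let $i\ne j$ be its lightest and heaviest features. Test 2 gives $X\subseteq I_{ij}$, and test 4 gives $X\ne I_{ij}$.

We claim that each $k\in I_{ij}\setminus X$ has the same value as $j$ in $x_i$. Let $\phi$ be the restriction of $f$ to $\{i,j,k\}$ at $x_i$. It is also a restriction of $g$, so $\{i,j\}$ is a module of $\phi$. If the claim fails, $i\preceq k\preceq j$ gives one of the following.

- If $j\in x_i$ and $k\notin x_i$, then $\phi$ rejects $\{j\}$ and $\{k\}$, and accepts $\{i,j\}$ and $\{j,k\}$.
- If $k\in x_i$ and $j\notin x_i$, then $\phi$ rejects $\{i\}$ and $\{k\}$, and accepts $\{i,j\}$ and $\{i,k\}$.

In both cases the two values of $k$ give different nonconstant functions of $i,j$, a contradiction.

Fix $k\in I_{ij}\setminus X$. If $j\in x_i$, the claim shows that $y=x_i\cup I_{ij}$ equals $x_i\cup X$. Since $i\preceq k$, both $f$ and $g$ reject $x_i+i-k$. The function $g_X$ is already 1 there, so $g(y-k)=0$. Test 3 and $k\preceq j$ then give $g(y-j)=0$. As $x_i\setminus X$ is a context for $X$ in $g$, we get $g_X(X-j)=0$.

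If $j\notin x_i$, then $y=x_i\setminus I_{ij}$ equals $x_i\setminus X$. In the same way, $g$ accepts $x_i+k$, hence $y+k$, hence $y+j$. So $g_X(\{j\})=1$.

In either case $X-j$ is a module of $g_X$, contradicting primality. □

**Lemma 6.** *For a monotone $f$ with all $n$ features relevant, there are $n^{O(1)}$ tests such that every $g\in\mathcal N$ that passes has these properties:*

- *Every restriction of $f$ to at most three features is a restriction of $g$. In particular, all features are relevant to $g$.*
- *Every module of $g$ is a module of $f$.*

**Proof.** For the first property, test one occurrence of each such restriction. In addition, for each prime $f$-node and each three features in different children, choose a restriction that realizes its gate and keeps those features. Apply the tests of Lemma 5 to it.

Let $X$ be a module of $g$. If $X$ meets two children of a prime $f$-node, Lemma 5 forces it to contain every other child. Repeating with a different pair shows that it contains the whole node.

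Now suppose that $X$ meets two children of an AND $f$-node. Let $u$ be one of them, with $i\in X\cap u$, and let $j\in X$ lie in another. We show that $u\subseteq X$.

If $u$ is not a leaf, its gate is OR or prime. Let $u'$ be its child containing $i$. Some maximal rejected input of this gate has $u'$ off, because $u'$ is relevant. That input has another child $u''$ off, since otherwise the gate would be an AND of $u'$ with a function of the rest.

For every $k\in u''$, the function $f$ therefore has the restriction $j\wedge(i\vee k)$, and so does $g$. The pair $\{i,j\}$ is not a module of this restriction, so $k\in X$. If $u$ is prime, we conclude that $u\subseteq X$. If $u$ is an OR node, any child other than $u'$ can serve as $u''$, and exchanging roles then covers $u'$.

OR $f$-nodes are dual. Applying these conclusions to the lowest $f$-node containing $X$ shows that $X$ is a module of $f$. □

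### 4.3 Testing the Whole Network

The converse of Lemma 6 need not hold: a single unit of $g$ may look like a deep subtree of $f$. We show that each such unit is nevertheless covered by one of polynomially many applications of Lemma 4.

**Proof of Lemma 1.** Set $\tau=264\ln n/\ln(1+\varepsilon)$ and $\delta=264/\tau$, so that $n^\delta=1+\varepsilon$. Fix every feature irrelevant to $f$ on in all tests. This restriction preserves $\mathrm{MAC}(f)$ and cannot increase $\mathrm{MAC}(g)$. So assume all features are relevant.

Call a set *basic* if it is an $f$-node, or an AND or OR $f$-node with one child removed. There are $O(n)$ basic sets, and all are modules of $f$. Choose one context for each.

For $f$-nodes $B\subseteq X$, the path from $X$ down to $B$ partitions $X$ into basic sets, which we call *items*:

- the node $B$;
- each off-path child of a prime node on the path above $B$;
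- the union of the off-path children of each AND or OR node on the path above $B$.

A *view* is specified by $(X,B)$ and, optionally, an item $A^*$ and a basic set $R$. It fixes the chosen context for $X$. If $A^*$ is specified, it fixes the features of $A^*$ to the pattern $A^*\setminus R$, and fixes entirely on every other item on which $f$ then no longer depends. Each remaining item acts as one input, entirely on or entirely off. There are $O(n^4)$ views.

The set $T(f)$ has three kinds of tests.

**(T1)** The tests of Lemma 6.

**(T2)** For each basic $A$, take the following assignments outside $A$. One is its chosen context. In addition, for each $i\notin A$ and $\beta\in\{0,1\}$, take one assignment at which $i$ is pivotal when all of $A$ is set to $\beta$, if one exists, with both values of $i$. Combine each assignment with the patterns $\emptyset$, $A$, $A\cap R$ and $A\setminus R$ on $A$, for every basic $R$.

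**(T3)** For each view, the tests of Lemma 4 for the function induced by $f$. An item $A$ has cost $\mathrm{MAC}(f_A)$ and length $\ln(|X|/|A|)$.

These lengths satisfy the conditions of Section 4.1. The total number of tests is $n^{O(1)}e^{O(\tau)}=n^{O(1/\varepsilon)}$. Let $g\in\mathcal N$ pass them.

*Step 1: in (T2), $g$ also agrees with $f$ on the patterns $C$ and $A\setminus C$, for every module $C\subseteq A$ of $f$.*

This is tested directly if $C$ is $A$ or a node. Otherwise $C$ is a union of children of an AND or OR node $v$. Take a child $u\subseteq C$ and a child $u'\subseteq A\setminus C$. Then $u\subseteq C\subseteq A\cap(v\setminus u')$. The outer two patterns are tested, and both have $u$ on and $u'$ off, so they give the same value of $f_A$. By monotonicity, $f$ and $g$ agree on $C$. Taking complements in $A$ gives the other statement.

*Step 2: the induction.*

We prove that every $g$-node $X$, which is a module of $f$ by (T1), satisfies

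$$\mathrm{MAC}(f_X)\le|X|^\delta\,\mathrm{MAC}(g_X).\tag{5}$$

At the root this proves the lemma, and at a leaf it is trivial. Call the children of $X$ in the tree of $g$ its *parts*. They are modules of $f$, so $f_X$ is a monotone function of the $f_C$ over all parts $C$.

If $X$ is an AND node of $g$, this function is also AND. Otherwise it would have a maximal rejected input with two parts off. Then $f$ would have a restriction $i\vee j$ with $i,j$ in different parts, which $g$ cannot have. So both minimum costs are sums over the parts, and (5) follows by induction. OR nodes are dual, with minima in place of sums.

From now on $X$ is a prime $g$-node, so its gate is a monotone unit. Fix weights for the parts, and let $C_0$ be a lightest part. A *group* is a module $A$ of $f$ that is a union of at least two parts. It is an *AND-group* or *OR-group* if $f_A$ is the AND or OR of the corresponding $f_C$. No group is both.

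*Step 3: let $A$ be a basic group, and let $C'$ be a part outside $A$ that is no heavier than any part of $A$. If some $i\in C'$ is pivotal for $f$ at an instance with $f_A=1$, then $A$ is an AND-group. If this happens with $f_A=0$, then $A$ is an OR-group.*

In the first case, (T2) contains an instance $x\supseteq A$ for which both functions reject $x-i$ and accept $x+i$. Let $C\subseteq A$ be a part. In the unit at $X$, the weighted sum at $(x+i)\setminus C$ is at most the sum at $x-i$. So $g$ rejects $(x+i)\setminus C$, and by Step 1 so does $f$. Thus $f_A(A\setminus C)=0$ for every part $C$ of $A$, as claimed.

In the second case the tested $x$ avoids $A$. The sum at $(x-i)\cup C$ is at least the sum at $x+i$, which gives $f_A(C)=1$ for every part $C$ of $A$.

*Step 4: $X$ is an $f$-node. If $B$ is the lowest $f$-node containing $C_0$, every item of $(X,B)$ is a part, an AND-group or an OR-group.*

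Let $v$ be an AND or OR $f$-node that contains $C_0$ and has at least two children inside $X$. Let $Y_v$ be the union of its children that lie in $X$ and avoid $C_0$. We first show:

$$Y_v\text{ is a union of parts, each of which is a union of children of }v.\tag{6}$$

By duality, take $v$ to be an AND node. A child $u\subseteq Y_v$ that does not lie inside one part is a basic group. The features of $C_0$ are pivotal only when $f_u=1$, so Step 3 makes $u$ an AND-group. It would then be an AND child of an AND node, which is impossible. So $u$ lies in a part other than $C_0$. That part is a module containing $u$ but not $v$, hence a union of children of $v$. This proves (6).

If $X$ is not a prime $f$-node, it is a union of at least two children of such a $v$. Then $Y_v$ is nonempty, since $C_0\ne X$. Take a part $C\subseteq Y_v$. If $v$ is an AND node, then in its chosen context $f$ accepts $v$ and rejects $v\setminus C$. By Step 1 so does $g$, which gives $g_X(X\setminus C)=0$. If $v$ is an OR node, we similarly get $g_X(C)=1$. Both contradict the primality of the gate at $X$. So $X$ is a prime $f$-node.

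Now consider the items. Either $B=C_0$, or $C_0$ is a union of children of the AND or OR node $B$, and (6) makes $B$ a group of that type. The item at a higher AND or OR node $v$ is $Y_v$, so (6) covers it too. An off-path child of a prime node cannot lie strictly inside a part, since that part would contain the prime node and hence $C_0$. It is therefore a part or a basic group. In the latter case, Step 3 applies with $C'=C_0$.

*Step 5: choosing the view.*

Let $z$ be a cheapest instance accepted by $g_X$. Let $\hat z$ be the union of the parts $C$ with $g_C(z\cap C)=1$. Then $g_X(\hat z)=1$. Call an item $A$ *active* if $f_A(\hat z\cap A)=1$. For an active item, the induction hypothesis gives

$$\mathrm{MAC}(f_A)\le\sum_{\text{parts }C\subseteq\hat z\cap A}\mathrm{MAC}(f_C)\le|A|^\delta a(z\cap A).\tag{7}$$

Call an item *broken* if it meets $\hat z$ but is not active. By Step 4, every broken item is an AND-group. If there are none, use the view $(X,B)$.

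Otherwise, choose a broken item $A^*$ whose lightest part is as heavy as possible. Every other broken item $A$ has a part no heavier than any part of $A^*$. By Step 3, the features of that part are never pivotal when $f_{A^*}=0$. They are relevant to $f_A$, so the whole module $A$ is irrelevant when $f_{A^*}=0$.

Take a part $C\subseteq A^*\setminus\hat z$. Let $R=C$ if $C$ is an $f$-node, and otherwise let $R$ be the child $u\subseteq C$ from Step 1. Then $A^*\setminus R$ contains $\hat z\cap A^*$ and is rejected by $f_{A^*}$. Use the view $(X,B,A^*,R)$, which fixes every other broken item on.

In the chosen view, $g$ induces a monotone unit: the tested context is also a context for $g$, and the weight of an item is the sum of the weights of its parts. This unit accepts the set of active unfixed items, because the corresponding instance contains $\hat z$. By (T3) and (7), the function induced by $f$ accepts a set of items with total cost at most

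$$\sum_{A\text{ active}}\left(\frac{|X|}{|A|}\right)^{\delta}|A|^\delta a(z\cap A)\le|X|^\delta a(z).$$

Take a cheapest solution of $f_A$ for each item in this set. Their union is accepted by $f_X$, since any $A^*$ had value 0 in the view and the other fixed items were irrelevant. This proves (5). □

### 4.4 Known Architectures

The majority vote in Algorithm 1 is expensive to compute. It can be avoided if only the weights are secret.

**Theorem 3.** *If the tree of a monotone disjoint network is known, a $(1+\varepsilon)$-IMAC can be found in time $n^{O(1/\varepsilon)}$ times a polynomial in the bit length of the costs.*

**Proof.** Assume $g(\emptyset)=0$, and take $\tau,\delta$ as above. Given a context for a node $v$, we *solve* it by finding an instance accepted by $g_v$ of cost at most $|v|^\delta\mathrm{MAC}(g_v)$. Leaves are trivial.

At an internal node, fix all unsolved children entirely on. Switching the solved children entirely on or off gives query access to a monotone unit $G$. Give each solved child $u$ the cost of its solution and the length $\ln(|v|/|u|)$. To use rational arithmetic, round lengths up by at most a factor 2 and double $\tau$.

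For a unit $F$ with explicit weights, the proof of Lemma 4 constructs its tests and candidate solutions in $e^{O(\tau)}$ operations. Following Maass and Turán [11], propose nonnegative weights and a threshold by the ellipsoid method. Query the tests and the cheapest accepted candidate $y$. Any disagreement supplies a cutting plane.

A monotone unit on $r$ inputs has nonnegative integer weights of size $2^{O(r\log r)}$ [14]. Its valid parameters therefore contain a cube of side $\Omega(1/r)$ within that radius. After polynomially many cuts there is no disagreement.

Now query $y$ with the unsolved children off. If it is rejected, switching those children off one at a time finds a context for one of them. Solve that child recursively and start again at $v$. If it is accepted, return the union of the solutions of the children in $y$.

The solved children satisfied by an optimal instance form a set accepted by $G$. Lemma 4 and induction therefore give the required cost, as in Step 5. Each node is solved at most once and restarted at most $n$ times. □

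## 5. EVADING ENSEMBLES WITH UNKNOWN SIGNS

Theorem 1(c) shows that an attacker cannot in general exploit a component for which it has no accepted instance. Accordingly, let $\mathrm{MAC}(g\mid x^-)$ be the MAC of a disjoint ensemble after every component that rejects $x^-$ is replaced by the constant 0.

**Theorem 4.** *Given an accepted instance $x^-$ of an unknown disjoint ensemble, $n^{O(1/\varepsilon)}$ queries suffice to find an accepted instance of Hamming cost at most $(1+\varepsilon)\,\mathrm{MAC}(g\mid x^-)$. If every component accepts $x^-$, this is a $(1+\varepsilon)$-IMAC.*

**Proof.** We maintain a set $P$ of features known to have positive weight, initially empty. Each $i\in P$ has a witness $x_i$ with $g(x_i)=0$ and $g(x_i+i)=1$. Features found to have negative weight are *deleted*: they are fixed off and removed from $x^-$. Deletion loses no vote at $x^-$. Let $U$ be the set of all other features.

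A *discovery* is a pair of instances with different labels that differ only on $U$. Walking from one to the other finds a pivotal $u\in U$ and reveals its sign. If it is positive, move $u$ to $P$ with its witness. Otherwise, delete $u$ and return all of $P$ to $U$. There are $O(n^2)$ discoveries.

Let $k=\lceil3/\varepsilon\rceil$ and $V=x^-\cap U$. Run the following steps, restarting after any discovery. Whenever a set $x\subseteq P$ is queried, also query $x\cup V$.

1. For each $i\in P$, let $y_i=x_i\cap P$. Query $y_i$ and every $y_i+u$ with $u\in U$, both with and without $i$. Shrink $y_i+i$ to a minimal accepted set $M_i$. Since $g$ is monotone on subsets of $P$, this set contains $i$.
2. For each $i\in P$ and each $S\subseteq P$ with $|S|\le k$, start from $M_i\cup S$. Drop the elements of $M_i\setminus S$ one at a time whenever the instance stays accepted. Query the result with $S$ removed.
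3. Apply Theorem 2, with accuracy $\varepsilon/3$, to $g'(x)=g(x\cup V)$ on subsets of $P$. This is a monotone network that accepts $P$. Query the resulting instance $y$ and return it.

Consider the final run, which makes no discovery. Then $g(y)=g'(y)=1$. Let $K$ be a component that accepts the original $x^-$, with weights $w$ and threshold $b$. Let $P_K$ be its features in $P$, and let $S$ be a smallest set it accepts. The set $S$ contains no deleted feature.

We claim that $K$ accepts $S'\cup V$ for some $S'\subseteq P_K$ with $|S'|\le(1+1/k)|S|$. Since $K$ accepts $P_K\cup V$, we may assume $|P_K|>|S|$.

Let $d$ be the total weight of $V$ in $K$. For each $i\in P_K$ and each feature $u\in U$ of $K$, step 1 shows that $i$ is pivotal at $y_i$, $y_i+u$ and $y_i\cup V$. The corresponding sums in $K$ all lie in $[b-w_i,b)$. Hence

$$w_i>w_u,\qquad w_i+d>w_u,\qquad w_i+d>0,$$

where the last inequality does not require any $u$. There are three cases.

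- If $S$ meets $U$, replace its elements in $U$ by distinct elements of $P_K\setminus S$. The first two inequalities prove the claim.
- If $S\subseteq P$ and $|S|>k$, add one element of $P_K\setminus S$ and use the third inequality.
- If $S\subseteq P$ and $|S|\le k$, consider step 2 for some $i\in P_K$. The component $K$ accepts throughout. By minimality of $M_i$, exactly the features of $K$ in $M_i\setminus S$ are dropped. The result is accepted, and removing $S$ leaves a proper subset of $M_i$, which is rejected. Both labels are unchanged by adding $V$. So $K$ accepts $S\cup V$.

Combining these sets over the components used by an optimal instance gives $\mathrm{MAC}(g')\le(1+1/k)\,\mathrm{MAC}(g\mid x^-)$. Finally, $(1+\varepsilon/3)^2\le1+\varepsilon$. □

In a disjoint disjunction, every component accepts $x^-$. For a disjoint conjunction with an accepted instance for each component, we run the attack from each instance and keep the best result. Thus Theorems 3 and 4 of [17] hold with any factor greater than 1, under their original assumptions.

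## 6. CONCLUSION

Earlier work showed that one AND or OR of linear classifiers on disjoint features can be evaded within a factor 2. We have shown that no tree of linear classifiers on disjoint features resists near-optimal evasion by an attacker who knows the feature signs. The worst-case query complexity is $n^{\Theta(1/\varepsilon)}$, as it is for a single classifier, even when the depth, architecture and weights are all secret. In contrast, two monotone classifiers that share features can require exponentially many queries.

These results concern the difficulty of finding a nearly cheapest evasion. Partitioning features can still raise the cost of that evasion, which is the guarantee offered by certified defenses such as [6]. Our constants are large, and the attacks are not proposed for practical use. It remains open whether polynomial running time, as well as polynomially many queries, is possible when the architecture is unknown.
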